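# The ratio of prior and data at which prior knowledge can impose any network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network learned with the marginal likelihood depends on the ratio of the equivalent sample size to the sample size. This paper asks how large that ratio must be before suitable prior knowledge can make any structure optimal for any large dataset. Consider $N$ variables with $r$ states. For the general Dirichlet score, the critical ratio is the root of $(1+\lambda)^{1+\lambda}/\lambda^{\lambda}=r$. It is independent of $N$ and equals $0.2938\ldots$ for binary variables. For the likelihood equivalent BDe score, the critical ratio is $r^{N-1}$ up to absolute constant factors, and it is asymptotic to $r^{N-1}/e$ as $r$ grows. For binary variables with at most two parents, it is of order $N$. The BDe prior that imposes a structure is one in which every variable is independent of its parents in that structure.

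## 1 INTRODUCTION

Bayesian network structures are commonly selected by maximizing a marginal likelihood (ML) with Dirichlet priors. Heckerman *et al.* (1995) derived all the hyperparameters from one hypothetical network and one equivalent sample size (ESS). The resulting BDe score is likelihood equivalent. A uniform hypothetical network gives the BDeu score of Buntine (1991).

Steck and Jaakkola (2002) showed that a vanishing ESS can remove every arc. Silander, Kontkanen, and Myllymäki (2007) observed that moderate changes of the ESS alter the optimal BDeu structure. Steck (2008) analyzed large ESS values and pointed out that pooling prior and data can create a dependence present in neither. Suzuki (2017) and Scutari (2018) described further anomalies of BDeu. These results mainly concern a uniform hypothetical network.

Ueno (2010) expressed the penalty of the ML score through the ratio of the hyperparameters to the counts. He also let the prior knowledge depend on the data, obtaining AIC from hyperparameters equal to one third of the counts. Different prior knowledge can therefore make the same score behave as different criteria. That analysis did not ask how far this freedom extends at a given ratio.

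Zaffalon and Hutter (2005) considered all Dirichlet priors of a given strength, following Walley (1996), and gave algorithms for finding the edges of a dependence tree on which these priors agree. Naveiro, Caballero, and Maroñas (2026) studied how to steer posterior quantities by altering data. To our knowledge, no earlier work determines the prior strength needed to control the learned structure.

This paper studies the *critical ratio*, above which the prior knowledge can impose every structure on every large dataset.

First, we bound the likelihood that prior knowledge can override. For BDe, one bound covers the whole network, for every sample size and every number of variables. If the ESS does not exceed the sample size and all hyperparameters are at least one, the learned structure fits the data to within two bits per record of the complete graph.

Second, we determine the critical ratio of the general ML score exactly. It does not depend on the number of variables.

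Third, we show that the critical ratio of BDe is $\Theta(r^{N-1})$, with leading constant $1/e$ for large $r$. Likelihood equivalence thus gives an exponential protection against the prior. We also show that limiting the number of parents removes most of this protection.

## 2 LEARNING BAYESIAN NETWORKS

Let $V=\{1,\dots,N\}$ with $N\ge2$, and let each variable $x_i$ have $r\ge2$ states. A structure $g$ is a directed acyclic graph on $V$ with parent sets $\Pi_i$. The sets $\Pi_i\cup\{i\}$ are its *families*. Two structures are equivalent if and only if they have the same skeleton and the same v-structures (Verma and Pearl, 1990). Logarithms are natural.

A dataset $\mathbf X$ consists of $n$ complete records. Let $n_{ijk}$ count the records in which $x_i=k$ and the parents take their $j$th configuration. The ML score is $\log p(\mathbf X\mid g)=\sum_i s_i(\Pi_i)$, where

$$s_i(\Pi_i)=\sum_j\log\left[\frac{\Gamma(\alpha_{ij})}{\Gamma(\alpha_{ij}+n_{ij})}\prod_k\frac{\Gamma(\alpha_{ijk}+n_{ijk})}{\Gamma(\alpha_{ijk})}\right].\tag{1}$$

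An omitted index indicates summation. The maximized log likelihood is $l(g)=\sum_i l_i(\Pi_i)$, where $l_i(\Pi_i)=\sum_{j,k}n_{ijk}\log(n_{ijk}/n_{ij})$.

In the general ML score, the prior knowledge is a table $(\alpha_{ijk})$ for each variable and each candidate parent set. In BDe, all these tables are margins of one joint table $\alpha(x)=\alpha\,p(x\mid g^h)$, where $\alpha$ is the ESS and $g^h$ is the hypothetical network. Any positive joint table can occur, because $g^h$ may be complete.

**Definition 1** *Prior knowledge has ratio at most $\lambda$ if each of its tables (for BDe, the joint table) has entries at least 1 and total at most $\lambda n$. It imposes $g$ on $\mathbf X$ if $g$ scores strictly higher than every candidate structure that is not equivalent to $g$.*

**Definition 2** *The critical ratio is the infimum of those $\lambda$ for which, for all sufficiently large $n$, every candidate structure can be imposed on every dataset of size $n$ by prior knowledge of ratio at most $\lambda$.*

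We write $\lambda_{\rm ML}$ and $\lambda_{\rm BDe}$ for the critical ratios when all structures are candidates. Some lower bound on the hyperparameters is needed to exclude the effect of a vanishing ESS. The bound 1 is implicit in Ueno (2010), as Ueno (2011) explains.

Our results involve the increasing function

$$\kappa(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda=1+\int_0^1\log(\lambda+t)\,dt.$$

Jensen's inequality gives

$$\kappa(\lambda)\le1+\log(\lambda+1/2).\tag{2}$$

## 3 ANALYSES OF THE LOG-ML SCORE

We begin with a bound that holds for every sample size.

**Theorem 1** *Suppose that the prior knowledge has ratio at most $\lambda$. Then, for every variable and parent set,*

$$l_i(\Pi_i)-n\kappa(\lambda)\le s_i(\Pi_i)\le l_i(\Pi_i).\tag{3}$$

*For BDe, let $g_c$ be a complete graph. Every structure $g$ that scores at least as high as $g_c$ satisfies*

$$l(g_c)-l(g)\le n\kappa(\lambda).\tag{4}$$

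**Proof 1** A marginal likelihood is an average of likelihoods, which gives the upper bound in (3).

Write $a^{(m)}=\Gamma(a+m)/\Gamma(a)$. Consider hyperparameters $a_k\ge1$ with sum $a$, and counts $m_k$ with sum $m$. For $0<z<1$,

$$\frac{\prod_k a_k^{(m_k)}}{a^{(m)}}\ \ge\ \frac{\prod_k m_k!}{m!}\cdot\frac{m!}{a^{(m)}}\ \ge\ \prod_k\left(\frac{m_k}{m}\right)^{m_k}z^m(1-z)^a.\tag{5}$$

The second inequality holds because multinomial and negative binomial probabilities are at most one. Take $z=1/(1+\lambda)$, so that $z^n(1-z)^{\lambda n}=e^{-n\kappa(\lambda)}$. Multiplying (5) over the parent configurations proves (3).

For BDe, the marginal likelihood of $g_c$ telescopes to $\prod_x\alpha(x)^{(n(x))}/\alpha^{(n)}$, where $n(x)$ is the count of the joint state $x$. A single application of (5) gives

$$l(g_c)-n\kappa(\lambda)\le\log p(\mathbf X\mid g_c)\le\log p(\mathbf X\mid g)\le l(g).\qquad\square$$

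The general score allows a loss of $\kappa(\lambda)$ per record at each variable, whereas BDe allows this loss only once. Note that $\kappa(1)$ is two bits.

For large samples, we use the entropy terms in Theorem 1 of Ueno (2010). For a nonnegative table $A$, let $\mathcal H(A)=-\sum_{j,k}A_{jk}\log(A_{jk}/A_j)$.

**Lemma 1** *Fix $N$, $r$, and $\lambda$. Write $\alpha_{ijk}=nQ_{jk}$ and $n_{ijk}=nP_{jk}$. Uniformly over datasets and prior knowledge of ratio at most $\lambda$,*

$$s_i(\Pi_i)=n\,[\mathcal H(Q)-\mathcal H(Q+P)]+O(\log n).$$

**Proof 2** Stirling's formula gives $\log\Gamma(a)=a\log a-a+O(\log n)$ for $1\le a\le(1+\lambda)n$. Substitute this into (1). The linear terms cancel. □

**Theorem 2** *For all $N\ge2$ and $r\ge2$, we have $\lambda_{\rm ML}=\kappa^{-1}(\log r)$.*

**Proof 3** Let $n$ be a multiple of $r$. The *diagonal dataset* contains each record $(k,\dots,k)$ exactly $n/r$ times. For this dataset, (3) gives $s_2(\emptyset)\le-n\log r$ and $s_2(\{1\})\ge-n\kappa(\lambda)$. Hence the empty graph cannot be imposed when $\kappa(\lambda)<\log r$.

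Now suppose that $\kappa(\lambda)>\log r$, and choose $c<\lambda$ with $\kappa(c)>\log r$. Fix a dataset and a target $g$. We use tables $\alpha_{ijk}=1+nQ_{jk}$, where $Q$ has total $c$. They have ratio at most $\lambda$ for large $n$. By uniform continuity of $\mathcal H$, the added 1 changes the expression in Lemma 1 by $o(n)$.

For the target parent set of $x_i$, take $Q=cP$. Its score is $-n\mathcal H(P)+o(n)\ge-n\log r+o(n)$.

For every other parent set, put the mass $cP_j$ on a least frequent state of each row $j$. Then $\mathcal H(Q)=0$. Consider a row with conditional distribution $v$ and chosen state $k$. Its contribution to $\mathcal H(Q+P)$ is $P_jF(v)$, where

$$F(v)=(1+c)\,H\!\left(\frac{v+c\delta_k}{1+c}\right),$$

$H$ is the entropy, and $\delta_k$ is the point mass at $k$.

Because $v_k$ is minimal, $v$ is a convex combination of the uniform distribution $u$ and the point masses $\delta_{k'}$ with $k'\ne k$. We have $F(\delta_{k'})=\kappa(c)>\log r$, and strict concavity of $H$ gives $F(u)>\log r$. Since $F$ is concave, $F(v)\ge\log r+\eta$ for some $\eta>0$ depending only on $c$ and $r$.

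Every other parent set therefore scores at most $-n(\log r+\eta)+o(n)$. For large $n$, each variable strictly prefers its target parent set. □

The choice of the least frequent state also appears in the entropy bounds of Zaffalon and Hutter (2005). For binary variables, Theorem 2 gives $\lambda_{\rm ML}=0.2938\ldots$. The ratio $1/3$ that Ueno (2010) used to obtain AIC is therefore already sufficient to impose any structure on any large binary dataset.

## 4 ASYMPTOTIC ANALYSES OF BDe

For BDe, one joint table must control all the families simultaneously. For a table $A$ on the joint states, write $A(x_S)$ for its margin on $S\subseteq V$ and $|A|$ for its total. When $A\ge0$, let $I_A(i;\Pi)$ be $|A|$ times the mutual information of $x_i$ and $x_\Pi$ under $A/|A|$. It is continuous in $A$, with value zero at $A=0$. Define

$$T_A(g)=\sum_i I_A(i;\Pi_i),\qquad T_A^*=T_A(g_c)=\sum_xA(x)\log\frac{A(x)\,|A|^{N-1}}{\prod_iA(x_i)}.$$

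The difference $T_A^*-T_A(g)$ is $|A|$ times the Kullback–Leibler divergence of $A/|A|$ from $\prod_iA(x_i\mid x_{\Pi_i})$. Hence

$$0\le T_A(g)\le T_A^*.\tag{6}$$

The left inequality is an equality exactly when each variable is independent of its parent set. The right one is an equality exactly when $A$ factorizes according to $g$.

Let $P$ be the empirical distribution, and let $Q(x)=\alpha(x)/n$. By Lemma 1, the log-BDe score of $g$ minus that of the empty graph is

$$n\,\sigma_Q(g)+O(\log n),\qquad\text{where }\ \sigma_Q(g)=T_{Q+P}(g)-T_Q(g).\tag{7}$$

The value $\sigma_Q(g)$ involves only the margins on the families of $g$. We therefore also use it for signed tables $Q$ whose margins on those families are positive.

Equation (7) shows that the constant in (4) is optimal for every $\lambda$. Take $N=2$ and $1\le s<r$, and let $P$ be uniform on the cells with $(x_2-x_1)\bmod r<s$. Spread the mass $\lambda$ of $Q$ uniformly over the other cells. The arc then has $\sigma_Q=\log(r/s)-\kappa(\lambda)$. By continuity, a nearby positive prior deletes the arc whenever $\log(r/s)<\kappa(\lambda)$. The loss per record is $\log(r/s)$, which can be arbitrarily close to $\kappa(\lambda)$.

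The following lemma reduces upper bounds on the critical ratio to a property of $\sigma_Q$.

**Lemma 2** *Suppose that, for every distribution $P$ and candidate $g$, there is a positive table $Q$ with $|Q|\le\lambda$ such that $\sigma_Q(g)>\sigma_Q(g')$ for all candidates $g'$ not equivalent to $g$. Then the critical ratio of BDe is at most $\lambda$.*

**Proof 4** For fixed $Q$, the function $\sigma_Q$ is continuous in $P$. Each table $Q$ therefore works with a fixed positive gap on a neighborhood of its $P$. By compactness, finitely many tables cover all $P$ and $g$. For large $n$, all the tables $nQ$ have entries at least 1, and $n$ times the smallest gap exceeds the errors in (7). □

Choosing $g$ itself as the hypothetical structure does not give such a gap unless $g$ is complete. If $Q$ factorizes according to $g$, then (6) gives $\sigma_Q(g_c)\ge\sigma_Q(g)$. Instead, we seek a table $Q$ in which each variable is independent of its parents, while $Q+P$ factorizes according to $g$. Then $g$ optimizes both terms of $\sigma_Q$ at once.

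Fix $P$ and $g$, and number the variables so that parents precede children. For a positive product distribution $\nu=\prod_i\nu_i$, define

$$K(S)=\max_x\frac{P(x_S)}{\nu(x_S)},\qquad c=1+\lambda-\sum_iK(\Pi_i).$$

The function $K$ is nondecreasing in $S$, and $K(\emptyset)=1$. We call $(\lambda,\nu)$ *admissible* if $c>0$. The admissible pairs form an open set.

**Lemma 3** *For every admissible pair, there is a table $M\ge c\nu$ of total $1+\lambda$ that factorizes according to $g$, such that $Q=M-P$ satisfies*

$$Q(x_i,x_{\Pi_i})=\nu_i(x_i)\,Q(x_{\Pi_i})\quad\text{for all }i.\tag{8}$$

*The entries of $M$ are rational functions of $(\lambda,\nu)$ without poles on the admissible set.*

**Proof 5** Start from $M_0=1+\lambda$. Define $M_i(x_1,\dots,x_i)=M_{i-1}(x_1,\dots,x_{i-1})\,\theta_i(x_i\mid x_{\Pi_i})$, where

$$\theta_i(x_i\mid x_{\Pi_i})=\nu_i(x_i)+\frac{P(x_i,x_{\Pi_i})-\nu_i(x_i)P(x_{\Pi_i})}{M_{i-1}(x_{\Pi_i})}.\tag{9}$$

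These values sum to one over $x_i$.

Put $c_i=1+\lambda-\sum_{j\le i}K(\Pi_j)>0$, and assume inductively that $M_{i-1}\ge c_{i-1}\nu_1\cdots\nu_{i-1}$. Then the denominator in (9) is at least $c_{i-1}\nu(x_{\Pi_i})$. It follows that

$$\theta_i\ge\nu_i\left(1-\frac{K(\Pi_i)}{c_{i-1}}\right)=\nu_i\,\frac{c_i}{c_{i-1}},$$

so $M_i\ge c_i\nu_1\cdots\nu_i$.

Take $M=M_N$. Each $M_i$ is a margin of $M$. Multiplying (9) by $M(x_{\Pi_i})$ and subtracting $P(x_i,x_{\Pi_i})$ gives (8). □

**Lemma 4** *A dense set of admissible pairs, which we call generic, has the following property. If $g'$ is not equivalent to $g$, and the margins of $Q$ on the families of $g$ and $g'$ are positive, then $\sigma_Q(g)>\sigma_Q(g')$.*

**Proof 6** Lemma 3 gives $T_M(g)=T_M^*$ and $T_Q(g)=0$. Therefore,

$$\sigma_Q(g)-\sigma_Q(g')=[T_M^*-T_M(g')]+T_Q(g')\ge0.$$

Summing (8) gives $Q(x_i)=\lambda\nu_i(x_i)$. Thus equality requires both of the following conditions, where $\Pi_i'$ denotes the parent sets of $g'$.

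(a) $M$ factorizes according to $g'$.

(b) $Q(x_i,x_{\Pi'_i})=\nu_i(x_i)Q(x_{\Pi'_i})$ for all $i$.

These are rational equations in $(\lambda,\nu)$. They either hold for all admissible pairs or hold only on a nowhere dense set. There are finitely many structures, so it suffices to show that the first alternative forces $g'$ to be equivalent to $g$.

We use the orthogonal decomposition of Hoeffding (1948). Under $\nu$, every function has the form $f=\sum_{U\subseteq V}f_U$ with $E_\nu[f\mid x_S]=\sum_{U\subseteq S}f_U$. Take $f=P/\nu$.

We can choose $\nu$ so that every $f_U$ is nonzero. Indeed, $w_U=\prod_{i\in U}(\mathbf 1[x_i=1]-\nu_i(1))$ equals its own $U$-component, so $E_\nu[f_Uw_U]=E_P[w_U]$. The right side is a nonzero polynomial in the numbers $\nu_i(1)$, because its leading term is $\pm\prod_{i\in U}\nu_i(1)$. Fix $\nu$ outside the zero sets of these polynomials.

Let $C(g)$ consist of the sets $U$ with $i\in U\subseteq\Pi_i\cup\{i\}$ for some $i$. By acyclicity this $i$ is unique. Hence, for every function $\psi$,

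$$L_g\psi:=\sum_i\big(E_\nu[\psi\mid x_i,x_{\Pi_i}]-E_\nu[\psi\mid x_{\Pi_i}]\big)=\sum_{U\in C(g)}\psi_U.$$

Let $\lambda\to\infty$. Induction on (9) gives

$$M=(1+\lambda)\,\nu\left[1+\frac{L_gf}{\lambda}+O(\lambda^{-2})\right],\qquad Q=\lambda\nu\left[1+\frac{L_gf-f+1}{\lambda}+O(\lambda^{-2})\right].$$

For a table proportional to $\nu[1+\psi/\lambda+O(\lambda^{-2})]$, the product of its conditional distributions along $g'$ is $\nu[1+L_{g'}\psi/\lambda+O(\lambda^{-2})]$.

If (a) holds for all large $\lambda$, then $L_{g'}L_gf=L_gf$, so $C(g)\subseteq C(g')$. If (b) holds for all large $\lambda$, then $L_{g'}(L_gf-f+1)=0$, so $C(g')\subseteq C(g)$.

Finally, $C(g)$ determines the equivalence class of $g$. Its two-element sets are the edges. For nonadjacent $i$ and $j$ with a common neighbor $k$, it contains $\{i,j,k\}$ exactly when $i\to k\leftarrow j$. Hence $g'$ is equivalent to $g$. □

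The collection $C(g)$ is the support of the characteristic imset of Studený, Hemmecke, and Lindner (2010). The construction uses the effect noticed by Steck (2008) in both directions: pooling prior and data creates the wanted dependences and cancels the others. It remains to make $Q$ positive.

**Theorem 3** *For all $N\ge2$ and $r\ge2$,*

$$\frac{r^{N-1}}{e}-\frac12\ \le\ \kappa^{-1}\big((N-1)\log r\big)\ \le\ \lambda_{\rm BDe}\ \le\ \frac{r^N-1}{r-1}\ <\ 2r^{N-1}.$$

**Proof 7** On the diagonal dataset, the empty graph loses $n(N-1)\log r$ in log likelihood. The lower bounds follow from (4) and (2).

For the upper bound, let $\lambda>\sum_{k=1}^Nr^{k-1}$. Given $P$ and $g$, let $P_i$ denote the margin of $x_i$. Take $\nu_1=(1-\varepsilon)P_1+\varepsilon u$, and take $\nu_i=u$ for $i\ge2$.

Because $P(x_1,\dots,x_k)\le P_1(x_1)$, we have $K(\{1,\dots,k\})\le r^{k-1}/(1-\varepsilon)$. Since $\Pi_i\subseteq\{1,\dots,i-1\}$, a small $\varepsilon>0$ gives

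$$c-K(V)\ge\lambda-\frac1{1-\varepsilon}\sum_{k=1}^Nr^{k-1}>0.$$

The inequality $c>K(V)$ persists at a nearby generic pair with smaller $\lambda$. For that pair, $Q\ge(c-K(V))\nu>0$. Lemmas 4 and 2 complete the proof. □

For large $r$, these bounds differ by a factor of about $e$. The lower bound is the correct one. To prove this, we allow $Q$ to become negative and then repair it without changing any proper margin.

**Theorem 4** *For every fixed $N\ge2$, we have $\lambda_{\rm BDe}/r^{N-1}\to1/e$ as $r\to\infty$.*

**Proof 8** Fix $b>1/e$. By Theorem 3, it suffices to verify the hypothesis of Lemma 2 at ratio $br^{N-1}$ for all large $r$.

Choose $\varepsilon\in(0,1)$ and $Y\in(1,e)$ with $b(1-\varepsilon)^2Y>1$. Let $\varphi(t)=t\log t-t+1$. This function satisfies $0\le\varphi(t)\le(t-1)^2$, increases on $[1,\infty)$, and has $\varphi(0)=\varphi(e)=1$. We can therefore choose $\delta\in(0,1)$ with

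$$\varphi(Y+\delta)<\varphi(\delta).\tag{10}$$

All implied constants below depend only on $N$ and these fixed numbers.

*The initial table.* Given $P$ and $g$, take $\nu_1=(1-\varepsilon)P_1+\varepsilon u$ and $\nu_2=\varepsilon P_2+(1-\varepsilon)u$, with the other factors uniform. Then $K(V)\le r^{N-1}/(1-\varepsilon)^2$. Every set of $N-1$ variables contains 1 or 2, so $K(S)=O(r^{N-2})$ for all $S\ne V$. Pass to a nearby generic pair with $\lambda<br^{N-1}$ such that

$$K(V)\le Y\lambda,\qquad K(S)=O(\lambda/r)\quad(S\ne V).$$

For large $r$, all proper margins of $Q$ are positive, because $Q(x_S)\ge(c-K(S))\nu(x_S)$.

If $V$ is a family of $g$, then (8) shows that $Q>0$, and Lemma 4 applies. Assume from now on that all families of $g$ are proper subsets. Then (9) gives $\theta_i=\nu_i(1+O(1/r))$, and consequently

$$M=\lambda\nu\,(1+O(1/r)),\qquad Q(x_S)=\lambda\nu(x_S)(1+O(1/r))\quad(S\ne V).\tag{11}$$

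In particular, $P/M\le Y+O(1/r)$.

*The repair.* Let $h=\max(\delta M-Q,0)$, so that $0\le h\le P$. Let $W=\{x:h(x)>0\}$ and $\omega=\sum_{x\in W}M(x)$. If $W$ is empty, then $Q>0$ and we are finished. Otherwise, define

$$\xi(x)=\sum_{S\ne V}(-1)^{N-|S|}\,h(x_S)\,\nu(x_{V\setminus S}),\qquad Q'=Q+h+\xi,\qquad M'=Q'+P.$$

When $h+\xi$ is summed over any $x_j$, the terms for $S$ and $S\cup\{j\}$ cancel. Thus $Q'$ and $Q$ have the same proper margins. From $h\le P$, we obtain

$$|\xi(x)|\le\sum_{S\ne V}K(S)\nu(x)=O(M(x)/r),\qquad\sum_x|\xi(x)|\le2^N\sum_xh(x)=O(\omega).\tag{12}$$

Hence $Q'\ge\delta M+\xi>0$ for large $r$.

*The comparison.* Let $g'$ be inequivalent to $g$. If all its families are proper subsets, the repair changes neither score, and Lemma 4 applies. Otherwise, some $x_j$ has parent set $V\setminus\{j\}$ in $g'$. Since $\sigma_{Q'}(g)=T_M^*$, inequality (6) gives

$$\sigma_{Q'}(g)-\sigma_{Q'}(g')\ge I_{Q'}(j;V\setminus\{j\})-(T_{M'}^*-T_M^*).\tag{13}$$

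For the first term, put $B(x)=Q(x_j)Q(x_{V\setminus\{j\}})/\lambda$. By (11), $B=M(1+O(1/r))$. On $W$ we have $Q'/B=\delta+O(1/r)$. Therefore,

$$I_{Q'}(j;V\setminus\{j\})=\sum_xB\,\varphi(Q'/B)\ge\big(\varphi(\delta)-O(1/r)\big)\,\omega.$$

For the second term, note that $\log M$ is a sum of functions of proper subsets of the variables. Hence $\sum_x(M'-M)\log M=0$, and

$$T_{M'}^*-T_M^*=\sum_x(M'\log M'-M\log M)=\sum_xM\,\varphi(M'/M).$$

Outside $W$ we have $M'=M+\xi$. By (12), those cells contribute at most $\sum_x\xi^2/M=O(\omega/r)$. On $W$ we have $P>(1-\delta)M$ and $M'=P+\delta M+\xi$. Thus $M'/M$ lies between $1-O(1/r)$ and $Y+\delta+O(1/r)$, and those cells contribute at most $(\varphi(Y+\delta)+O(1/r))\,\omega$.

The right side of (13) is therefore at least $(\varphi(\delta)-\varphi(Y+\delta)-O(1/r))\,\omega$. By (10), it is positive for all large $r$, uniformly in $P$ and $g$. □

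The protection in Theorem 1 comes from having the complete graph among the candidates. In practice, the number of parents is often limited. Let $\lambda_{\rm BDe}^{(d)}$ be the critical ratio when the candidates have at most $d$ parents per variable.

**Theorem 5** *For binary variables and $1\le d\le N-1$,*

$$\frac{N-4}{5}\le\lambda_{\rm BDe}^{(d)}\le2^dN+2(2N)^{\lceil d/2\rceil}.$$

*In particular, the critical ratio is $\Theta(N)$ for $d=1$ and $d=2$.*

**Proof 9** *Upper bound.* We use the following result of Alon, Babai, and Itai (1986). If $2t+1\le2^s-1$, there is a list of $2\cdot2^{st}$ binary vectors of length $2^s-1$ on which any $2t+1$ coordinates are uniformly distributed.

Take $t=\lceil d/2\rceil$ and the least $s$ with $2^s-1\ge N$. We obtain vectors $z_1,\dots,z_m\in\{0,1\}^N$ with $m\le2(2N)^t$, on which any $d+1$ coordinates are uniform. After a translation, $z_1=0$. Let $u$ now denote the uniform joint distribution. The table $A(x)=\sum_{k=1}^mP(x\oplus z_k)$ satisfies $A\ge P$, and it has the same margins as $mu$ on any $d+1$ variables.

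Let $\lambda>2^dN+m$. At $\nu=u$, we have $K(\Pi_i)\le2^d$, so Lemma 3 gives $M>mu$. This persists at a nearby generic pair with smaller $\lambda$. The table $Q'=(M-mu)+(A-P)$ is positive, and it has the same margins as $Q$ on every candidate family. Lemmas 4 and 2 give the upper bound.

*Lower bound.* Assume $N\ge5$, code the states as $\pm1$, and let $P$ be the distribution of the diagonal dataset. Suppose that the empty graph can be imposed at ratio at most $\lambda$ for all large even $n$. By (7) and compactness, there is a table $Q\ge0$ with total $a\le\lambda$ such that

$$I_{Q+P}(i;\{j\})\le I_Q(i;\{j\})\quad\text{for all }i\ne j.\tag{14}$$

Necessarily $a>0$. Put $k=\lceil N/2\rceil-1$, and select $k+1$ variables whose means $\mu_i$ under $Q/a$ are all nonnegative or all nonpositive.

Consider two selected variables with covariance $\gamma$ under $Q/a$. Under $R_t=(Q+tP)/(a+t)$, their covariance is

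$$\gamma_t=\frac{a\gamma+t}{a+t}+\frac{at\,\mu_i\mu_j}{(a+t)^2}\ge\frac{a\gamma+t}{a+t}.\tag{15}$$

For $t>0$,

$$\frac{d}{dt}I_{Q+tP}(i;\{j\})=\frac12\sum_{y=\pm1}\log\left(1+\frac{\gamma_t}{4R_t(x_i=y)R_t(x_j=y)}\right).$$

If $\gamma\ge0$, this derivative is positive, which contradicts (14). Thus all selected pairs are negatively correlated under $Q/a$.

Their correlation matrix is positive semidefinite, so some pair has correlation $\rho\in[-1/k,0)$. For this pair, $\gamma\ge-1/k$. Mutual information is at most the $\chi^2$ divergence, which equals $\rho^2$ for two binary variables. Hence $I_Q(i;\{j\})\le a/k^2$.

Pinsker's inequality gives $I_{Q+P}(i;\{j\})\ge(1+a)\gamma_1^2/2$. If $a<k$, then (14) and (15) imply

$$(k-a)^2\le2a(1+a)\le2(a+1/2)^2.$$

Thus $k\le(1+\sqrt2)a+1/\sqrt2$, which also holds when $a\ge k$. Since $k\ge N/2-1$, we obtain $N\le5a+4\le5\lambda+4$. □

## 5 NUMERICAL EXAMPLES

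We illustrate the construction with three binary variables. The dataset contains four copies of $000$ and four copies of $111$. The target has the single arc $x_1\to x_2$. With $\lambda=3$ and uniform $\nu$, recursion (9) gives the hyperparameters in Table 1.

Table 1: Data and prior knowledge ($n=8$, $\alpha=24$)

| $x_1x_2x_3$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $n(x)$ | 4 | 0 | 0 | 0 | 0 | 0 | 0 | 4 |
| $\alpha(x)$ | 1 | 5 | 3 | 3 | 3 | 3 | 5 | 1 |

Under this prior, $x_1$ and $x_2$ are independent, and each is correlated with $x_3$. The hypothetical structure is therefore $x_1\to x_3\leftarrow x_2$. Table 2 gives the Bayes factors of all eleven equivalence classes against the empty graph, calculated directly from (1).

Table 2: BDe Bayes factors against the empty graph

| Structure | Bayes factor |
|---|---|
| $x_1\to x_2$ (target) | 2.525 |
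| Empty graph | 1 |
| Chain centered at $x_1$ or at $x_2$ | 0.492 |
| V-structure at $x_1$ or at $x_2$ | 0.242 |
| $x_1\to x_3$ or $x_2\to x_3$ | 0.195 |
| Complete graph | 0.047 |
| Chain centered at $x_3$ | 0.038 |
| V-structure at $x_3$ (hypothetical structure) | 0.019 |

The target is already optimal with eight records. Its skeleton is the complement of the hypothetical skeleton, and the hypothetical structure has the lowest score.

The difference between the scores is large even for moderate networks. For 20 binary variables, the critical ratio of the general ML score is about $0.294$. That of BDe lies between $192{,}874$ and $1{,}048{,}575$. With at most two parents, it is at most $160$.

## 6 CONCLUSIONS

We determined how large the ratio of prior and data must be for prior knowledge to impose an arbitrary network. The critical ratio is exactly $\kappa^{-1}(\log r)$ for the general ML score. For BDe, it is $\Theta(r^{N-1})$, with leading constant $1/e$ as $r$ grows. At any ratio $\lambda$, a BDe prior can override at most $\kappa(\lambda)$ of log likelihood per record in the whole network, and this bound is sharp. The protection limits lost dependence but does not exclude extra arcs, and it relies on dense structures being candidates.

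The critical ratios describe the worst case over datasets as $n$ grows with $N$ and $r$ fixed. Our compactness argument does not give an explicit sample size. The exact constant of $\lambda_{\rm BDe}$ for fixed $r$ remains open, as does the order of $\lambda^{(d)}_{\rm BDe}$ for fixed $d\ge3$.
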